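# Uniformly Most Powerful up to a Constant: Symmetric Monotone Multiple Testing under Independence and Positive Regression Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that control the family-wise error rate (FWER) can be tailored to a power objective, and different objectives lead to different discoveries. We ask how much all such designs can discover together. For symmetric monotone procedures, we find exactly which hypotheses are rejected by at least one procedure of level $\alpha$. For independent null $p$-values, we prove that this *envelope* has FWER below $6.58\,\alpha$ for any number $K$ of hypotheses, and we give the optimal constant for each $K$ as an explicit expectation. Thus one procedure is uniformly most powerful in the class, on every data set, up to a constant factor in the level. Among symmetric monotone procedures that are valid under positive regression dependence, Hommel's procedure has this property with factor $2.5$. We prove corresponding results for symmetric monotone procedures that control the false discovery rate. Under positive regression dependence, the Benjamini–Hochberg procedure at level $4\alpha$ makes all their rejections with $p$-value at most $\alpha$. Under independence, an adaptive version at level $20\alpha$ makes all their rejections with $p$-value at most $1/2$.

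## 1 Introduction

For a single one-sided hypothesis there is often a uniformly most powerful test, so the analyst need not specify an alternative. With $K$ hypotheses and strong FWER control, the best procedure depends on the alternative and on the definition of power.

One response is to fix a power objective and optimize it. Rosset et al. (2022) characterize the resulting optimal procedures, and Dubey and Huo (2026) compute them for general $K$ in exchangeable problems. These procedures need not be *monotone*: decreasing a $p$-value can remove a discovery. For $K=2$, Heller et al. (2023) find the optimal monotone procedure, and Li and Dong (2026) treat minimax regret. For general $K$, Karmakar, Heller and Rosset (2025), henceforth KHR, propose the bottom-up (BU) construction. It turns a suitable exchangeable objective into a symmetric monotone procedure, which in their simulations can be considerably more powerful than that of Hommel (1988).

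The BU construction supplies infinitely many valid procedures, and this raises three questions.

1. How much more could any other design discover?
2. Can one procedure compete with all designs at once?
3. What happens to the FWER if the objective is chosen after seeing the data?

All three concern the union of the rejections of all symmetric monotone procedures of level $\alpha$, which we call the *envelope*. One might expect its FWER to tend to one as $K$ grows. That is what happens to the union of all symmetric monotone tests of the complete null (§S2).

Our main result is that individual discoveries behave differently. The table gives, for several settings, a procedure of level $C\alpha$ that contains the rejections of *every* symmetric monotone procedure of level $\alpha$, at *every* vector of $p$-values and for every $K$. In each row, both levels refer to the stated error rate and dependence model. FDR denotes the false discovery rate and BH the procedure of Benjamini and Hochberg (1995).

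| Error rate | Dependence model | Containing procedure | Factor $C$ |
|---|---|---|---|
| FWER | independence | the envelope | optimal for each $K$, below $2\pi^2/3$ |
| FWER | positive regression | Hommel | $2.5$ |
| FWER | arbitrary | Hommel | $4$ |
| FDR, rejections with $p_k\le 1/2$ | independence | adaptive BH | $2\pi^2$ |
| FDR, rejections with $p_k\le\alpha$ | positive regression | BH | $4$ |

For the FDR under arbitrary dependence, no constant factor suffices. For exchangeable power objectives of the kind used by KHR, we also extend the FWER comparison under independence to monotone competitors that are not symmetric.

Earlier optimality results that hold for all $K$ are of a different kind. Admissibility results (Goeman et al., 2021) concern whether a procedure can be uniformly improved, and do not bound what a competitor can gain on a given data set. Lehmann et al. (2005) prove maximin properties under a stronger notion of monotonicity. Gordon and Salzman (2008) show that Holm's procedure dominates the monotone *step-down* procedures that are valid under arbitrary dependence. Gao and Roquain (2026) establish optimality within a class of plug-in BH procedures.

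The closest idea is due to Vovk et al. (2022). They show that the Simes statistic is the pointwise minimum of the symmetric $p$-value combinations that are valid under arbitrary dependence. Our formula for the envelope combines this idea with closed testing and with the representation of symmetric monotone sets as unions of permuted orthants (Dobriban, 2020). The main new content is in the bounds that do not depend on $K$.

In §2 we formulate the problem and identify the envelope. In §3 we treat independent $p$-values, in §4 dependent $p$-values, and in §5 the FDR. We conclude in §6. Proofs are in §S1, and §S2 shows that the assumptions are needed.

### 1.1 Closed testing and the Simes test

For $\mathbf y\in[0,1]^m$, let $y_{(i)}$ be the $i$th smallest coordinate and $y_{[i]}$ the $i$th largest. Write $[K]=\{1,\dots,K\}$.

Given a local test for every nonempty $\mathcal I\subseteq[K]$, closed testing rejects $H_{0k}$ when the local tests of all sets containing $k$ reject. It controls the FWER at level $\alpha$ if the local tests have level $\alpha$ (Marcus et al., 1976).

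The statistic of Simes (1986) is $S_m(\mathbf y)=\min_i m\,y_{(i)}/i$. Its closure is Hommel's procedure $\mathrm{Hom}^\alpha$, which rejects $H_{0k}$ when

$$\max_{\mathcal I\ni k}S_{|\mathcal I|}(\mathbf p_{\mathcal I})\le\alpha .$$

## 2 Problem formulation and assumptions

A *policy* is a Borel map $D:[0,1]^K\to\{0,1\}^K$, where $D_k(\mathbf p)=1$ means that $H_{0k}$ is rejected. We write $D\subseteq D'$, and say that $D'$ *contains* $D$, if $D_k(\mathbf p)\le D'_k(\mathbf p)$ for all $k$ and $\mathbf p$. In that case $D'$ rejects each false null with at least the probability that $D$ does, under every alternative.

**Definition 1 (Monotonicity and symmetry).** A policy is *monotone* if every $D_k$ is nonincreasing in every coordinate. It is *symmetric* if $D_k(p_{\sigma(1)},\dots,p_{\sigma(K)})=D_{\sigma(k)}(\mathbf p)$ for every permutation $\sigma$.

We assume no stepwise structure, no consonance, and no relation between policies at different levels.

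**Definition 2 (Null model).** A *null model* specifies, for each $m\le K$, a nonempty set $\mathcal P_m$ of laws on $[0,1]^m$ with uniform marginals, closed under permutation of the coordinates. We write $\mathrm{FWER}(D)$ for the supremum of the probability of a false rejection, over all sets $\mathcal I$ of true nulls and all distributions of $\mathbf p$ under which $\mathbf p_{\mathcal I}$ has a law in $\mathcal P_{|\mathcal I|}$.

Let $\mathbf U^0_{\mathcal I}$ be the vector equal to $\mathbf U$ on $\mathcal I$ and to zero elsewhere. For a monotone policy, setting the non-null $p$-values to zero can only add false rejections. Hence

$$\mathrm{FWER}(D)=\max_{\mathcal I\ne\emptyset}\ \sup_{P\in\mathcal P_{|\mathcal I|}}P\Big(\max_{k\in\mathcal I}D_k(\mathbf U^0_{\mathcal I})=1\Big).\tag{1}$$

Under independence, the constraints $\mathrm{FWER}(D)\le\alpha$ are those in Proposition 2.1 of KHR.

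**Definition 3 (Envelope).** For $\alpha\in(0,1)$, let $\mathcal D_\alpha$ be the class of symmetric monotone policies with $\mathrm{FWER}(D)\le\alpha$. The *envelope* $\mathrm{Env}^\alpha$ rejects $H_{0k}$ at $\mathbf p$ if some $D\in\mathcal D_\alpha$ does.

Under independence, $\mathcal D_\alpha$ includes the procedures of Holm, Hochberg and Hommel. It also includes every closed testing procedure with symmetric monotone local tests of level $\alpha$, and in particular the exchangeable BU procedures.

### 2.1 The envelope as a closed testing procedure

Write $\mathbf u\sqsubseteq\mathbf y$ if $u_{(i)}\le y_{(i)}$ for all $i$. Define

$$Q_m(\mathbf y)=\sup_{P\in\mathcal P_m}P(\mathbf U\sqsubseteq\mathbf y),\qquad Q_0=1 .$$

The function $Q_m$ is symmetric and nondecreasing. It is Lipschitz because the marginals are uniform. Set

$$\psi_k(\mathbf p)=\max_{\mathcal I\ni k}Q_{|\mathcal I|}(\mathbf p_{\mathcal I})=\max_{m\le K}Q_m\big(p_k\wedge p_{[m]},\,p_{[m-1]},\dots,p_{[1]}\big).\tag{2}$$

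The two expressions agree because, among sets of size $m$, the maximum is attained by joining $p_k$ to the $m-1$ largest other $p$-values.

**Proposition 2.1.** *In every null model, some $D\in\mathcal D_\alpha$ rejects $H_{0k}$ at $\mathbf p$ if and only if $\psi_k(\mathbf p)\le\alpha$.*

See §S1.2 for the proof. Thus $\psi_k$ is the smallest adjusted $p$-value that any symmetric monotone method can report, and the envelope is itself a symmetric monotone policy.

The envelope is the closure of the local tests $\{Q_m\le\alpha\}$. Under independence, the size of these tests tends to one as $m\to\infty$ (§S2). The closure principle therefore gives no useful bound on the FWER of the envelope.

## 3 The envelope under independence

In this section the null $p$-values are independent. Then $Q_m$ is the joint distribution function of uniform order statistics, a statistic used for rank aggregation by Stuart et al. (2003).

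To compute (2), form the polynomials $A_0=1$ and $A_j(u)=j\int_u^{p_{[j]}}A_{j-1}(v)\,dv$. The $m$th term of (2) equals $m\int_0^{p_k\wedge p_{[m]}}A_{m-1}(u)\,du$. Each $\psi_k$ therefore takes $O(K^2)$ arithmetic operations.

Let $Z_1\ge\dots\ge Z_{n-1}$ be the ordered values of $n-1$ independent uniforms. Define

$$L_n=\max_{1\le m\le n}m\,Q_{m-1}(Z_1,\dots,Z_{m-1}),\qquad C_K=\max_{n\le K}\mathbb E\Big[\frac n{L_n}\Big],\qquad \zeta_K=\sum_{j=1}^K\frac1{j^2}.$$

**Theorem 3.1.** *Under independence, for every $K$:*

1. *$\mathrm{FWER}(\mathrm{Env}^\alpha)\le C_K\,\alpha$ for all $\alpha\in(0,1)$, and $\mathrm{FWER}(\mathrm{Env}^\alpha)/\alpha\to C_K$ as $\alpha\to0$.*
2. *The constants satisfy $C_2=1+\log2$, $\ \lim_{K}C_K\ge3$, and*
$$C_K\le\frac{4}{1/\zeta_K+2/K}<\frac{2\pi^2}{3}<6.58 .$$

The proof is in §S1.3. The idea is as follows. A fresh uniform sample of size $n$ is unlikely to lie below an observed null sample of size $n$ in all its order statistics. A fresh sample of size $n/2$, however, lies below the upper half of the observed sample with probability about $1/2$ on average. An individual rejection must survive the intersection test of this smaller size too. Halving the size costs one factor of two, and the probability $1/2$ costs another. Fluctuations of the largest $p$-values account for the factor $\zeta_K$.

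A policy contains every member of $\mathcal D_\alpha$ exactly when it contains $\mathrm{Env}^\alpha$. This gives the following consequences.

**Corollary 3.1.1.** *Under independence:*

1. *The policy $\mathrm{Env}^{\alpha/C_K}$ has level $\alpha$ and contains every symmetric monotone policy of level $\alpha/C_K$. If $C<C_K$ and $\alpha$ is small enough, no policy of level $\alpha$ contains all of $\mathcal D_{\alpha/C}$.*
2. *An analyst who chooses a member of $\mathcal D_\alpha$ after seeing the data, even a different member for each hypothesis, has FWER at most $C_K\alpha$.*

For the two dimensions in the numerical studies of KHR, the theorem gives $C_5<3.70$ and $C_{10}<4.74$.

### 3.1 A simple policy that contains the envelope

Consider the following estimate of the number of true nulls:

$$\widehat m(\mathbf p)=\min_{j\le K}\frac{j}{1-p_{[j]}} .$$

These ratios go back to Hochberg and Benjamini (1990), and their minimum is essentially an untruncated form of the min-Storey estimator of Gao and Roquain (2026). Let $\mathrm{AB}^\gamma$ be the adaptive Bonferroni policy that rejects $H_{0k}$ when $p_k\le\gamma/\widehat m(\mathbf p)$. It can be applied in $O(K\log K)$ steps.

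**Theorem 3.2.** *Under independence, for every $K$:*

1. *$\mathrm{FWER}(\mathrm{AB}^\gamma)\le\zeta_K\gamma$.*
2. *If $\alpha<1/2$ and some $D\in\mathcal D_\alpha$ rejects $H_{0k}$ at $\mathbf p$, then*
$$p_k\le\frac{4\alpha}{(1-2\alpha)\,\widehat m(\mathbf p)} .$$
3. *The constant $4$ cannot be reduced uniformly in $K$ and $\alpha$. If $\alpha\le1/4$, $p_j=j/K$ for $j<K$, and $p_K=4\alpha K/(K+1)^2$, then $\widehat m(\mathbf p)=K$ and some $D\in\mathcal D_\alpha$ rejects $H_{0K}$.*

See §S1.4 for the proof. A symmetric monotone policy may combine evidence across hypotheses in any way. Up to a factor of about four in the threshold, it gains no more than what is gained by estimating the number of nulls.

### 3.2 Consequences for power objectives

KHR seek to maximize

$$\Pi(D)=\int_{[0,1]^K}\sum_{k=1}^Ka_k(\mathbf p)D_k(\mathbf p)\,d\mathbf p$$

over all monotone policies of level $\alpha$, symmetric or not. Let $\Pi^*(\alpha)$ be the supremum.

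**Assumption 1.** Each $a_k$ is nonnegative, integrable and nonincreasing in $p_k$. Moreover, $a_k(p_{\sigma(1)},\dots,p_{\sigma(K)})=a_{\sigma(k)}(\mathbf p)$ for every permutation $\sigma$.

This covers the average, single and two-group objectives of KHR with a common nonincreasing alternative density. It also covers all mixtures of these objectives over a prior.

**Theorem 3.3.** *Under independence and Assumption 1, for every $K$ and every $\alpha<1/(e+2)$,*

$$\Pi^*(\alpha)\le\Pi\big(\mathrm{Env}^{\alpha/(1-e\alpha)}\big)\qquad\text{and}\qquad\Pi\big(\mathrm{AB}^{\alpha/\zeta_K}\big)\ge\frac{1-(e+2)\alpha}{4\zeta_K}\,\Pi^*(\alpha).$$

The first inequality bounds the optimum by the power of an explicit policy. The second shows that one policy of level $\alpha$ attains a fixed fraction of the optimum for all these objectives simultaneously.

The proof, in §S1.5, uses a fact of separate interest. Under independence, a monotone policy with FWER at most $\alpha$ makes $b$ or more false rejections with probability at most $(b\alpha)^b/b!$.

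### 3.3 What can be rejected? Two illustrations

Take $\alpha=0.05$ and $\mathbf p=(0.04,0.5,0.9)$. For $k=1$, the three terms in (2) are $0.04$, $0.0704$ and approximately $0.0737$. So no symmetric monotone policy of level $0.05$ makes a discovery on these data, whatever objective it was designed for.

Now take $K=1000$, with $999$ of the $p$-values at $0.001,0.002,\dots,0.999$. Bonferroni rejects the remaining hypothesis when its $p$-value is at most $5\times10^{-5}$. By Theorem 3.2, some member of $\mathcal D_{0.05}$ rejects it at $1.99\times10^{-4}$, and none rejects it at $2.23\times10^{-4}$.

## 4 The envelope under dependence

We consider three further null models.

**Positive regression dependence (PRDS).** Here $\mathcal P_m$ consists of the laws with uniform marginals for which $P(\mathbf U\in B\mid U_k=u)$ is nondecreasing in $u$, for every $k$ and every increasing Borel set $B$. In this model the Simes test is valid (Benjamini and Yekutieli, 2001), so $\mathrm{Hom}^\alpha$ has level $\alpha$.

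**Arbitrary dependence.** Here $\mathcal P_m$ consists of all laws with uniform marginals.

**A known monotone factor.** Given a uniform variable $\Theta$, the null $p$-values are independent with a common continuous distribution function $F_\Theta$. The family $(F_\theta)$ is known, and $F_\theta(u)$ is nonincreasing in $\theta$. One-sided normal tests with a known common correlation in $[0,1)$ are an example.

**Theorem 4.1.** *For every $K$ and $\alpha\in(0,1)$, with the envelope and the FWER taken in the stated model:*

1. *Under PRDS,*
$$\mathrm{Hom}^\alpha\subseteq\mathrm{Env}^\alpha\subseteq\mathrm{Hom}^{2.5\alpha},$$
*so $\mathrm{FWER}(\mathrm{Env}^\alpha)\le2.5\alpha$. For $K\ge2$ and $\alpha\le3/4$, the second inclusion fails if $2.5$ is replaced by a number below $4/3$.*
2. *Under arbitrary dependence, $\mathrm{Env}^\alpha=\mathrm{Hom}^\alpha$ and $\mathrm{FWER}(\mathrm{Env}^\alpha)\le4\alpha$.*
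3. *Under a known monotone factor, if $C_K\alpha\le1$, then*
$$\mathrm{FWER}(\mathrm{Env}^\alpha)\le C_K\alpha\Big(1+\log\frac1{C_K\alpha}\Big).$$

See §S1.6 for the proof. Part 1 limits every symmetric monotone competitor of Hommel's procedure that keeps its validity under PRDS. If Hommel's adjusted $p$-value for a hypothesis exceeds $0.125$, no such competitor rejects it at level $0.05$.

The inclusion $\mathrm{Env}^\alpha\subseteq\mathrm{Hom}^{2.5\alpha}$ uses validity only under the *block laws* $B_w$, $0<w<1$. Under $B_w$, with probability $w$ the null $p$-values are independent and uniform on $[0,w]$. Otherwise they are independent and uniform on $(w,1]$. The marginals are uniform. Given $U_k=u$, the other coordinates follow the first law if $u\le w$ and the second if $u>w$, so $B_w$ is PRDS.

## 5 False discovery rate control

The FDR is $\mathbb E[V/(R\vee1)]$, where $R$ counts rejections and $V$ counts false rejections. The argument for Proposition 2.1 does not carry over, because a policy can offset a false rejection by making additional true ones. Under independence we overcome this by using alternatives that cannot be distinguished from nulls among the small $p$-values.

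The *step-up rule with slope $b$* rejects $H_{0k}$ if $p_k\le p_{(j)}\le jb$ for some $j$. Let $\mathrm{BH}^\gamma$ be this rule with slope $\gamma/K$, and $\mathrm{ABH}^\gamma$ the rule with slope $\gamma/\widehat m(\mathbf p)$.

In this section, independence refers to all $K$ $p$-values. PRDS means that the whole vector is PRDS on the true nulls, in which case $\mathrm{BH}^\gamma$ has FDR at most $\gamma$ (Benjamini and Yekutieli, 2001). Null $p$-values are uniform, and the non-null marginals are unrestricted.

**Theorem 5.1.** *Let $K$ be arbitrary, let $\alpha\in(0,1)$, and let $D$ be symmetric and monotone.*

1. *Suppose $D$ has FDR at most $\alpha$ under independence. If $D_k(\mathbf p)=1$ and $p_k\le1/2$, then $\mathrm{ABH}^{12\alpha}$ rejects $H_{0k}$ at $\mathbf p$. Under independence, $\mathrm{ABH}^{12\alpha}$ has FDR at most $12\zeta_K\alpha<2\pi^2\alpha$.*
2. *Suppose $D$ has FDR at most $\alpha$ under PRDS. If $D_k(\mathbf p)=1$ and $p_k\le\alpha$, then $\mathrm{BH}^{4\alpha}$ rejects $H_{0k}$ at $\mathbf p$.*

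The proof is in §S1.7. It uses the validity of $D$ only for non-null $p$-values that are zero or uniform on an interval $[0,a]$.

## 6 Summary and Discussion

For symmetric monotone FWER control under independence, PRDS or arbitrary dependence, the choice of procedure is worth at most a constant factor in the level. The bound holds on every data set and for any number of hypotheses. It therefore limits both the gain from designing for a power objective and the harm from choosing that objective after the fact.

A constant factor can still matter in practice, and the gains reported by KHR are consistent with our results. We do not claim that $\mathrm{Env}^{\alpha/C_K}$ or $\mathrm{AB}^{\alpha/\zeta_K}$ outperforms a well specified BU policy at the same level. The quantity $\psi_k$ is best used as a benchmark. When it exceeds $\alpha$, no other symmetric monotone method of level $\alpha$ would have rejected $H_{0k}$.

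Several constants remain undetermined. The factor $C_K$ is optimal for each $K$, but we only locate its limit in $[3,2\pi^2/3]$. The best factor for Hommel's procedure under PRDS lies in $[4/3,5/2]$. We have not optimized the factor $4$ under arbitrary dependence or the FDR constants. We also do not know whether the logarithm in Theorem 4.1(3) is necessary.

---

# Supplementary material

## S1 Proofs

### S1.1 Lemmas on uniform order statistics

Throughout, $V_1,V_2,\dots$ are independent uniforms. In this subsection $Q_m$ refers to independence. We use three classical facts.

- **Daniels' identity** (Daniels, 1945). For a sample of size $m$ and $0\le a\le1/m$, we have $\mathbb P(V_{(j)}\ge ja\text{ for all }j)=1-ma$.
- **The hitting time theorem** (see van der Hofstad and Keane, 2008). Let $(\xi_j)$ be a random walk started at $0$, with i.i.d. integer steps that are at least $-1$. It first reaches $-1$ at step $j$ with probability $\mathbb P(\xi_j=-1)/j$.
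- **Harris' inequality** (Harris, 1960). Two bounded, coordinatewise nonincreasing functions of independent variables have nonnegative covariance.

**Lemma S1.**

*(a) If $y_{[j]}\ge1-ja$ for all $j\le m$, then $Q_m(\mathbf y)\ge1-ma$. Equality holds if $y_{[j]}=1-ja$ for all $j$.*

*(b) If $0\le t<1$ and $\mathbf y\in[t,1]^{m-1}$, then*

$$\{1-(1-t)^m\}\,Q_{m-1}\Big(\frac{\mathbf y-t}{1-t}\Big)\le Q_m(t,\mathbf y)\le m\,t\,Q_{m-1}(\mathbf y).$$

*Proof.* Part (a) is Daniels' identity applied to $1-V_i$, and is trivial if $ma>1$. For (b), conditioning on the sample minimum gives

$$Q_m(t,\mathbf y)=\int_0^tm(1-u)^{m-1}\,Q_{m-1}\Big(\frac{\mathbf y-u}{1-u}\Big)\,du .$$

Both bounds follow because $(y_j-u)/(1-u)$ is nonincreasing in $u$. ∎

**Lemma S2.** *Let $Z_1\ge\dots\ge Z_{n-1}$ be as in §3, put $Z_n=0$, and let $M_n=\max_{j\le n}(1-Z_j)/j$. Then $\mathbb E M_n=\zeta_n/n$.*

*Proof.* Let $T_1<T_2<\cdots$ be the arrival times of a unit rate Poisson process $N$. The vector $(T_j/T_n)_{j\le n}$ has the law of $(1-Z_j)_{j\le n}$ and is independent of $T_n$. Since $\mathbb ET_n=n$,

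$$n\,\mathbb EM_n=\mathbb E\max_{j\le n}\frac{T_j}{j}.$$

The maximum on the right exceeds $x$ exactly when the walk $N(jx)-j$ reaches $-1$ within $n$ steps. By the hitting time theorem,

$$n\,\mathbb EM_n=\sum_{j=1}^n\frac1j\int_0^\infty e^{-jx}\frac{(jx)^{j-1}}{(j-1)!}\,dx=\sum_{j=1}^n\frac1{j^2}.\qquad∎$$

From now on, fix $\beta=7/4$ and $\eta=3/10$.

**Lemma S3.** *Let $K\ge1$ and $0\le d\le K$ be integers. For a sample of size $K-d$,*

$$\mathbb P\big(V_{(i)}\le\beta(d+i)/K\ \text{ for all }i\le K-d\big)\ge1-\eta^{d+1}.$$

*Proof.* Put $c=1/\eta-1$. The process

$$W_u=\prod_{i=1}^{K-d}\Big(1+\frac{c\,\mathbb I(V_i>u)}{1-u}\Big),\qquad0\le u<1,$$

is a product of independent nonnegative martingales. It is therefore a martingale, with mean $\eta^{-(K-d)}$.

For $0<s<1/\beta$, Jensen's inequality gives

$$\log\frac{1-\beta\eta s}{1-\beta s}=\int_{\beta\eta}^{\beta}\frac{s\,dv}{1-vs}\ge\frac{s\beta(1-\eta)}{1-s\beta(1+\eta)/2}\ge\frac{s}{1-s}\log\frac1\eta .$$

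The last step uses $\beta(1+\eta)/2>1$ and $\beta(1-\eta)=1.225>\log(10/3)$. Since

$$1+\frac c{1-\beta s}=\frac1\eta\cdot\frac{1-\beta\eta s}{1-\beta s},$$

it follows that $\{1+c/(1-\beta s)\}^{1-s}\ge1/\eta$.

Suppose the event in the lemma fails at index $i$, and put $s=(d+i)/K$. Then $\beta s<1$, and at least $K(1-s)+1$ sample points exceed $\beta s$. Hence $W_{\beta s}\ge\eta^{-K-1}$. By the maximal inequality for nonnegative martingales, the probability of a failure is at most $\eta^{K+1}\eta^{-(K-d)}=\eta^{d+1}$. ∎

### S1.2 Proof of Proposition 2.1

Suppose $D\in\mathcal D_\alpha$ and $D_k(\mathbf p)=1$. Fix $\mathcal I\ni k$ and $P\in\mathcal P_{|\mathcal I|}$. On the event $\mathbf U\sqsubseteq\mathbf p_{\mathcal I}$, there is a permutation $\sigma$ preserving $\mathcal I$ such that $(\mathbf U^0_{\mathcal I})_{\sigma(j)}\le p_j$ for all $j$. Monotonicity and symmetry give $D_{\sigma(k)}(\mathbf U^0_{\mathcal I})=1$, and $\sigma(k)\in\mathcal I$. By (1), $P(\mathbf U\sqsubseteq\mathbf p_{\mathcal I})\le\alpha$. Hence $\psi_k(\mathbf p)\le\alpha$.

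Conversely, suppose $\psi_k(\mathbf p)\le\alpha$. Let $\mathbf y^m$ consist of $p_k$ and the $m-1$ largest other coordinates of $\mathbf p$, and regard these vectors as fixed. For sets of size $m$, use the local test $\mathbb I(\mathbf u\sqsubseteq\mathbf y^m)$. It is symmetric and monotone, and its size is $Q_m(\mathbf y^m)\le\alpha$. The resulting closed testing procedure belongs to $\mathcal D_\alpha$. It rejects $H_{0k}$ at $\mathbf p$, because $\mathbf p_{\mathcal I}\sqsubseteq\mathbf y^{|\mathcal I|}$ whenever $k\in\mathcal I$. ∎

### S1.3 Proof of Theorem 3.1

**Part 1.** The envelope is monotone, so (1) applies. Fix $\mathcal I$ of size $n$. Let $T$ be the smallest null $p$-value and let $Y_1\ge\dots\ge Y_{n-1}$ be the others. Since $Q_m$ vanishes when one of its arguments is zero, (2) gives

$$\Psi:=\min_{k\in\mathcal I}\psi_k(\mathbf U^0_{\mathcal I})=\max_{m\le n}Q_m(T,Y_1,\dots,Y_{m-1}).$$

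The variables $Z_j=(Y_j-T)/(1-T)$ are distributed as the ordered values of $n-1$ independent uniforms, and they are independent of $T$. The variable $S=1-(1-T)^n$ is uniform. By concavity in $m$,

$$1-(1-T)^m\ge\frac mn\,S\qquad(m\le n).$$

The lower bound in Lemma S1(b) now yields $\Psi\ge SL_n/n$. As $S$ and $L_n$ are independent,

$$\mathbb P(\Psi\le\alpha)\le\alpha\,\mathbb E[n/L_n].$$

For the reverse bound, define $L_n^\alpha\ge1$ as $L_n$ with each $Z_j$ replaced by $(Z_j+\alpha)\wedge1$. If $T\le\alpha/L_n^\alpha$, then $T\le\alpha$, so $Y_j\le Z_j+\alpha$. The upper bound in Lemma S1(b) then gives $\Psi\le TL_n^\alpha\le\alpha$. Therefore

$$\frac{\mathbb P(\Psi\le\alpha)}{\alpha}\ge\mathbb E\Big[\frac{1-(1-\alpha/L_n^\alpha)^n}{\alpha}\Big].$$

The integrand is at most $n$ and tends to $n/L_n$ as $\alpha\to0$. Dominated convergence, followed by maximization over $n\le K$, proves Part 1.

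**Part 2.** By Lemma S1(a),

$$L_n\ge\max_{m\le n}m\{1-(m-1)M_n\},\qquad 1/n\le M_n\le1 .$$

The quadratic in $m$ has its maximum at $(1+M_n)/(2M_n)\in[1,n]$, with value $(1+M_n)^2/(4M_n)$. Rounding to a nearest integer loses at most $M_n/4$. Thus $L_n\ge(1+2M_n)/(4M_n)$. By Jensen's inequality and Lemma S2,

$$\mathbb E\frac n{L_n}\le n\,\mathbb E\frac{4M_n}{1+2M_n}\le\frac4{1/\zeta_n+2/n}.$$

The right side increases in $n$ to $2\pi^2/3$, which proves the upper bound.

We have $L_1=1$ and $L_2=\max(1,2Z_1)$. Hence $C_2=2\int_0^1dz/\max(1,2z)=1+\log2$.

Finally, $Q_{m-1}(Z_1,\dots,Z_{m-1})\le Z_1^{m-1}$. With $X_n=n(1-Z_1)$, this gives

$$\frac{L_n}n\le e^{X_n/n}\max_{0\le s\le1}se^{-sX_n}.$$

The maximum equals $e^{-X_n}$ if $X_n\le1$, and $1/(eX_n)$ otherwise. Since $X_n$ converges in law to a standard exponential, Fatou's lemma gives

$$\lim_KC_K\ge\int_0^1e^xe^{-x}\,dx+\int_1^\infty ex\,e^{-x}\,dx=3.\qquad∎$$

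### S1.4 Proof of Theorem 3.2

**Part 1.** We use the usual leave-one-out argument for adaptive Bonferroni procedures (see Guo, 2009). The estimator $\widehat m$ is coordinatewise nondecreasing. Let $\mathcal I$ be the set of true nulls, with $|\mathcal I|=n\ge1$, and let $\mathbf p^{k\to0}$ be $\mathbf p$ with $p_k$ replaced by zero.

For $k\in\mathcal I$, setting the non-null $p$-values to zero as well can only increase $1/\widehat m(\mathbf p^{k\to0})$. The result is a variable distributed as $M_n$ and independent of $p_k$. By Lemma S2, $H_{0k}$ is rejected with probability at most $\gamma\zeta_n/n$. A union bound proves the claim. For later use, the same argument gives

$$\sum_{k\in\mathcal I}\mathbb E\big[1/\widehat m(\mathbf p^{k\to0})\big]\le\zeta_K .\tag{S1}$$

**Part 2.** Put $t=p_k$ and $M=1/\widehat m(\mathbf p)$. By Proposition 2.1, $t\le\psi_k(\mathbf p)\le\alpha$. Choose $n$ with $p_{[n]}=t$. Then $M\ge(1-t)/n$, so

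$$m=\Big\lceil\frac{1-t}{2M}\Big\rceil$$

lies in $[n]$. For $j<m$ we have $(p_{[j]}-t)/(1-t)\ge1-jM/(1-t)$. By (2) and both parts of Lemma S1,

$$\alpha\ge\{1-(1-t)^m\}\Big\{1-\frac{(m-1)M}{1-t}\Big\}\ge\frac{1-e^{-mt}}2 .$$

It follows that

$$mt\le-\log(1-2\alpha)=\int_0^{2\alpha}\frac{du}{1-u}\le\frac{2\alpha(1-\alpha)}{1-2\alpha},$$

where the last step is the trapezoid bound for a convex integrand. Since $m\ge(1-\alpha)/(2M)$, we obtain $t\le4\alpha M/(1-2\alpha)$.

**Part 3.** Here $p_K<1/K$ and $p_{[j]}=1-j/K$ for $j<K$, so $\widehat m(\mathbf p)=K$. By Lemma S1,

$$\psi_K(\mathbf p)\le\max_{m\le K}\,m\,p_K\Big(1-\frac{m-1}K\Big)\le p_K\,\frac{(K+1)^2}{4K}=\alpha .$$

Proposition 2.1 completes the proof. ∎

### S1.5 Proof of Theorem 3.3

Let $D$ be monotone with FWER at most $\alpha$, and put $\alpha'=\alpha/(1-e\alpha)<1/2$.

**Step 1: the expected number of false rejections.** Fix $\mathcal I$, and let $\mathcal R$ be the set of $k\in\mathcal I$ rejected at $\mathbf U^0_{\mathcal I}$. Assign the elements of $\mathcal I$ to classes $\mathcal I_1,\dots,\mathcal I_b$ uniformly at random, independently of each other and of $\mathbf U$.

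If $\mathcal R$ meets $\mathcal I_j$, then monotonicity gives $\max_{k\in\mathcal I_j}D_k(\mathbf U^0_{\mathcal I_j})=1$. Given the assignment, these $b$ events depend on disjoint sets of coordinates, and each has probability at most $\alpha$. So $\mathcal R$ meets all classes with probability at most $\alpha^b$.

On the other hand, given $\mathbf U$ with $|\mathcal R|\ge b$, the set $\mathcal R$ meets all classes with probability at least $b!/b^b$. Hence

$$\mathbb P(|\mathcal R|\ge b)\le\frac{(b\alpha)^b}{b!}\le\alpha(e\alpha)^{b-1}.$$

Summing over $b\ge1$ gives $\mathbb E|\mathcal R|\le\alpha'$.

**Step 2: symmetrization.** Let $\tau_k(\mathbf p)=\int_0^1D_k(\mathbf p)\,dp_k$. This threshold does not depend on $p_k$ and is nonincreasing in the other coordinates. Also $D_k=\mathbb I(p_k<\tau_k)$ almost everywhere. Step 1 says that

$$\sum_{k\in\mathcal I}\mathbb E\,\tau_k(\mathbf U^0_{\mathcal I})\le\alpha'\qquad\text{for all }\mathcal I.\tag{S2}$$

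The power can be written as

$$\Pi(D)=\sum_k\int\Big\{\int_0^{\tau_k(\mathbf p)}a_k(\mathbf p)\,dp_k\Big\}\,d\mathbf p_{-k}.\tag{S3}$$

By Assumption 1, this expression is concave and nondecreasing in $(\tau_1,\dots,\tau_K)$, and it vanishes at zero.

Each of the $K!$ relabelings of $D$ satisfies (S2) and has the same power as $D$. Let $\bar\tau_k$ be the average of their $k$th thresholds, and put $\bar D_k=\mathbb I(p_k<\bar\tau_k)$. The policy $\bar D$ is symmetric and monotone. It satisfies (S2), so a union bound gives $\bar D\in\mathcal D_{\alpha'}$. By concavity,

$$\Pi(D)\le\Pi(\bar D)\le\Pi(\mathrm{Env}^{\alpha'}),$$

which proves the first inequality.

**Step 3: rescaling.** By Theorem 3.2, $\mathrm{Env}^{\alpha'}\subseteq\mathrm{AB}^\gamma$ with

$$\gamma=\frac{4\alpha'}{1-2\alpha'}=\frac{4\alpha}{1-(e+2)\alpha}.$$

Let $0<\lambda\le1$ and fix the coordinates other than $p_k$. If $\mathrm{AB}^\gamma$ rejects $H_{0k}$ at $p_k=u$, then $\mathrm{AB}^{\lambda\gamma}$ rejects it at $p_k=\lambda u$, because $\widehat m$ is nondecreasing. So the thresholds of $\mathrm{AB}^{\lambda\gamma}$ are at least $\lambda$ times those of $\mathrm{AB}^\gamma$. By (S3), $\Pi(\mathrm{AB}^{\lambda\gamma})\ge\lambda\Pi(\mathrm{AB}^\gamma)$. Taking $\lambda=\alpha/(\zeta_K\gamma)$ proves the second inequality. ∎

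### S1.6 Proof of Theorem 4.1

Fix $\mathbf y\in[0,1]^m$ and put $s=S_m(\mathbf y)\le1$, so that $y_{(i)}\ge si/m$ for all $i$. In every null model, Markov's inequality gives $P(U_{(i)}\le y_{(i)})\le my_{(i)}/i$. Hence $Q_m\le S_m$ and $\mathrm{Hom}^\alpha\subseteq\mathrm{Env}^\alpha$. In proving lower bounds on $Q_m$, we may assume $s>0$.

**Part 1.** Use the block law with $w=s/\beta$. With probability $w$, the sample has the form $w(V_1,\dots,V_m)$. It then satisfies $\mathbf U\sqsubseteq\mathbf y$ whenever $V_{(i)}\le\beta i/m$ for all $i$. By Lemma S3 with $d=0$,

$$Q_m(\mathbf y)\ge\frac{1-\eta}\beta\,s=0.4\,S_m(\mathbf y).$$

Proposition 2.1 gives $\mathrm{Env}^\alpha\subseteq\mathrm{Hom}^{2.5\alpha}$.

For the lower bound on the factor, let $(U_1,U_2)$ be PRDS and let $t\le1/2$. Since $P(U_1\le t\mid U_2=u)$ is nonincreasing in $u$,

$$P(U_1\le t<U_2\le2t)\le P(U_1\le t,\ U_2\le t).$$

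These two probabilities sum to at most $t$, so the first is at most $t/2$. Consequently,

$$P\big(\mathbf U\sqsubseteq(t,2t)\big)\le P(U_2\le t)+P(U_1\le t<U_2\le2t)\le\frac{3t}2 .$$

At $\mathbf p=(2\alpha/3,\,4\alpha/3,\,0,\dots,0)$ we therefore have $\psi_1\le\alpha$, whereas $S_2(p_1,p_2)=4\alpha/3$.

**Part 2.** The identity $Q_m=S_m$ is in substance the result of Vovk et al. (2022), and we recall the construction. With probability $s$, place one uniform point in each interval $((i-1)s/m,\,is/m]$, in random order. Otherwise draw all points uniformly from $(s,1]$. The marginals are uniform and $P(\mathbf U\sqsubseteq\mathbf y)\ge s$. Thus $\mathrm{Env}^\alpha=\mathrm{Hom}^\alpha$.

Now let there be $n$ true nulls and put $m=\lceil n/2\rceil$. If a true $H_{0k}$ is rejected, then the Simes test rejects the set consisting of $p_k$ and the $m-1$ largest other null $p$-values. There are two possibilities.

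- The smallest member of this set is at most $\alpha/m$.
- Two members of the set are at most $\alpha$. Then at least $n-m+1\ge n/2$ null $p$-values are at most $\alpha$.

The first has probability at most $n\alpha/m\le2\alpha$ by a union bound. The second has probability at most $2\alpha$ by Markov's inequality.

**Part 3.** Write $Q_m^{\mathrm{ind}}$ for the function $Q_m$ under independence, and apply $F_\theta$ coordinatewise. For every $\theta$,

$$Q_m(\mathbf y)=\int_0^1Q^{\mathrm{ind}}_m\big(F_{v}(\mathbf y)\big)\,dv\ge\theta\,Q^{\mathrm{ind}}_m\big(F_\theta(\mathbf y)\big).$$

Hence $\min_{k\in\mathcal I}\psi_k(\mathbf U^0_{\mathcal I})\ge\Theta\Psi$, where $\Psi$ is the statistic of §S1.3 computed from the values $F_\Theta(U_k)$, $k\in\mathcal I$. Given $\Theta$, these values are independent uniforms. By Theorem 3.1, the FWER is at most

$$\int_0^1\min\Big(1,\frac{C_K\alpha}\theta\Big)\,d\theta=C_K\alpha\Big(1+\log\frac1{C_K\alpha}\Big).\qquad∎$$

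### S1.7 Proof of Theorem 5.1

Fix $r\in[K]$ and put $n=K-r+1$. Define the nondecreasing function $\rho$ by $\rho(0)=0$ and $\rho(j)=j/(r-1+j)$ for $j\ge1$. For the sample $V_1,\dots,V_n$, set

$$N_u=\#\{i:V_i\le u\},\qquad u_0=\min(1,\beta r/K),\qquad A=\{V_{(i)}\le\beta(r-1+i)/K\text{ for all }i\}.$$

**Lemma S4.** *For every $u\in[0,1]$,*

$$\mathbb E\rho(N_u)\ge\frac{nu}{r+nu},\qquad\text{and}\qquad\mathbb E[\mathbb I_A\,\rho(N_{u_0})]\ge0.34\,\frac{\beta n}K .$$

*Proof.* Primes refer to the sample $V_2,\dots,V_n$. By exchangeability, $\mathbb E\rho(N_u)=nu\,\mathbb E[1/(r+N'_u)]$. Jensen's inequality gives the first bound.

For the second bound there are three cases.

If $\beta r>K$, then $A$ always holds and $\rho(N_{u_0})=n/K$. This suffices because $0.34\beta<1$.

If $r=1$, then $n=K$ and $\rho(N_{u_0})=1$ on $A$. Lemma S3 gives $\mathbb P(A)\ge0.7=0.4\beta$.

In the remaining case, $r\ge2$ and $u_0=\beta r/K$. When $V_1\le u_0$, the event $A$ is equivalent to

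$$A'=\{V'_{(i)}\le\beta(r+i)/K\text{ for all }i\le n-1\}.$$

Lemma S3 with $d=r$ gives $\mathbb P(A')\ge1-\eta^3=0.973$. Also $\mathbb EN'_{u_0}\le\beta r$. By exchangeability and the Cauchy–Schwarz inequality,

$$\mathbb E[\mathbb I_A\,\rho(N_{u_0})]=nu_0\,\mathbb E\frac{\mathbb I_{A'}}{r+N'_{u_0}}\ge nu_0\,\frac{\mathbb P(A')^2}{r(1+\beta)}\ge\frac{0.973^2}{2.75}\,\frac{\beta n}K>0.34\,\frac{\beta n}K.\qquad∎$$

**Common setup.** Suppose $D_k(\mathbf p)=1$, but the step-up rule with slope $b>0$ does not reject $H_{0k}$ at $\mathbf p$. Let $t=p_k$ occupy position $r$ in the sorted vector. Put $n=K-r+1$ and $y_i=p_{(r-1+i)}$ for $i\in[n]$. Then

$$y_i>(r-1+i)\,b\quad\text{for all }i,\qquad\text{and in particular}\quad t>rb,\quad Kb<1 .\tag{S4}$$

Apply $D$ to a vector made of $r-1$ zeros and $\mathbf X\in[0,1]^n$. Let $W$ be the number of rejected coordinates of $\mathbf X$, so that $R\le r-1+W$. We claim that

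$$\mathbf X\sqsubseteq\mathbf y\quad\Longrightarrow\quad W\ge\#\{i:X_i\le t\}.\tag{S5}$$

To see this, take any $X_i\le t$ and match it with $p_k$. Match the zeros with $p_{(1)},\dots,p_{(r-1)}$. The $j$th smallest remaining coordinate of $\mathbf X$ is at most $X_{(j+1)}\le y_{j+1}$, so match it with $y_{j+1}$. Every coordinate is at most its match. By monotonicity and symmetry, $X_i$ is rejected.

In both parts below, the $r-1$ zeros belong to false nulls. We begin with the simpler part.

**Part 2.** Suppose the conclusion fails, so that the setup applies with $b=4\alpha/K$. Since $rb<t\le\alpha$, we have $r<K/4$ and $n>3K/4$.

Let all coordinates of $\mathbf X$ be null, following the block law with $w=Kb/\beta<1$. With probability $w$, $\mathbf X=w(V_1,\dots,V_n)$. In that case (S4) shows that $A$ implies $\mathbf X\sqsubseteq\mathbf y$, and that $V_i\le u_0$ implies $X_i\le t$. The false discovery proportion is at least $\rho(W)$. By (S5) and Lemma S4,

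$$\alpha\ge w\,\mathbb E[\mathbb I_A\,\rho(N_{u_0})]\ge0.34\,nb>1.02\,\alpha,$$

a contradiction.

**Part 1.** Put $M=1/\widehat m(\mathbf p)$. Suppose the conclusion fails, so that the setup applies with $b=12\alpha M$. By the definition of $M$ and the assumption $t\le1/2$,

$$1-y_i\le(n+1-i)M,\qquad M\ge\frac{1-t}n\ge\frac1{2n}.$$

Define

$$\pi_0=\frac1{2nM},\qquad\lambda=\min\Big\{\frac\beta{Kb},\ \frac{1-\pi_0(1-t)}t\Big\},\qquad F(u)=\min\{\lambda u,\ 1-\pi_0(1-u)\}.$$

Then $0<\pi_0\le1\le\lambda$. The function $F$ is a continuous, strictly increasing distribution function on $[0,1]$, and $F(t)=\lambda t$. If $\pi_0=1$, it is uniform. Otherwise it is the mixture

$$\pi_0\,\mathrm U[0,1]+(1-\pi_0)\,\mathrm U[0,a],\qquad a=\frac{1-\pi_0}{\lambda-\pi_0}.$$

Draw the coordinates of $\mathbf X$ independently from this two-group model, where the first component corresponds to a true null. For each assignment of true and false nulls the FDR is at most $\alpha$, so the same holds on average. The density of $F$ is at most $\lambda$. Given $\mathbf X$, each coordinate is therefore null with probability at least $\pi_0/\lambda$. The decisions are functions of $\mathbf X$, so

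$$\alpha\ge\frac{\pi_0}\lambda\,\mathbb E\rho(W).\tag{S6}$$

Write $X_i=F^{-1}(V_i)$. The condition $\mathbf X\sqsubseteq\mathbf y$ is equivalent to the two families of inequalities

$$V_{(i)}\le\lambda y_i\quad(i\in[n]),\qquad V_{(i)}\le1-\pi_0(1-y_i)\quad(i\in[n]).$$

The second family holds on the decreasing event

$$A^+=\{1-V_{(i)}\ge(n+1-i)\pi_0M\text{ for all }i\}.$$

By Daniels' identity, $\mathbb P(A^+)=1-n\pi_0M=1/2$. We distinguish two cases, according to which term defines $\lambda$.

*Case 1: $\lambda=\beta/(Kb)$.* By (S4), the first family holds on $A$, and $u_0\le\lambda t=F(t)$. By (S5), $W\ge N_{u_0}$ on $A\cap A^+$. The function $\mathbb I_A\,\rho(N_{u_0})$ is coordinatewise nonincreasing. Thus (S6), Harris' inequality and Lemma S4 give

$$\alpha\ge\frac{\pi_0}\lambda\cdot\frac12\cdot0.34\,\frac{\beta n}K=0.085\,\frac bM=1.02\,\alpha .$$

*Case 2: $\lambda t=1-\pi_0(1-t)$.* Since $\lambda\ge\pi_0$ and $y_i\ge t$, the second family implies the first. So $W\ge N_{\lambda t}$ on $A^+$. We also have $r/t<1/b$ and $n\lambda\le\beta/b$. Thus (S6), Harris' inequality and Lemma S4 give

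$$\alpha\ge\frac{\pi_0}\lambda\cdot\frac12\cdot\frac{n\lambda t}{r+n\lambda t}=\frac1{4M(r/t+n\lambda)}\ge\frac b{4M(1+\beta)}=\frac{12}{11}\,\alpha .$$

Both cases are contradictory, which proves the inclusion.

It remains to bound the FDR of $\mathrm{ABH}^\gamma$. For independent $p$-values and a coordinatewise nondecreasing $\widehat m$, the step-up rule with slope $\gamma/\widehat m(\mathbf p)$ has FDR at most

$$\gamma\sum_{k\in\mathcal I}\mathbb E\big[1/\widehat m(\mathbf p^{k\to0})\big]$$

(Blanchard and Roquain, 2009, Theorem 11). By (S1), this is at most $\zeta_K\gamma$. ∎

## S2 Counterexamples showing the role of the assumptions

**Individual discoveries.** Under independence, each $\mathbf y$ with $Q_K(\mathbf y)\le\alpha$ is rejected by a symmetric monotone test of the complete null with level $\alpha$, namely $\mathbb I(\mathbf u\sqsubseteq\mathbf y)$. For two independent uniform samples of size $K$, all $\binom{2K}K$ interleavings are equally likely. Those with $\mathbf U'\sqsubseteq\mathbf U$ are counted by the Catalan number. Hence $\mathbb EQ_K(\mathbf U)=1/(K+1)$, and

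$$\mathbb P\big(Q_K(\mathbf U)\le\alpha\big)\ge1-\frac1{(K+1)\alpha}\longrightarrow1 .$$

**Symmetry.** The policy that tests only $H_{0k}$, at level $\alpha$, is monotone and valid. Under independence, the union of these policies over $k$ has FWER $1-(1-\alpha)^K$.

**Monotonicity.** The policy that rejects everything at the permutations of one fixed vector, and nothing elsewhere, is symmetric and has FWER zero. The union of these policies rejects everything.

**The null model.** Knowing an exchangeable null law is not enough. Fix an integer $L\ge2/\alpha$. Split $[0,1/L]$ into equal intervals $I_1,\dots,I_L$, numbered from right to left. Split $(1/L,1]$ into equal intervals $J_1,\dots,J_L$, numbered from left to right.

Draw $\ell$ uniformly from $[L]$. Given $\ell$, let the null $p$-values be independent, each uniform on $I_\ell$ with probability $1/L$ and uniform on $J_\ell$ otherwise. The marginals are uniform.

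Suppose all $K$ nulls are true, the data come from class $\ell$, and their minimum lies in $I_\ell$. Consider any term of (2) for this smallest $p$-value, and a fresh sample from class $\ell'$.

- If $\ell'<\ell$, the minimum of the fresh sample is almost surely too large.
- If $\ell'>\ell$, all its points must fall in $I_{\ell'}$, which has probability at most $1/L$.
- The case $\ell'=\ell$ has probability $1/L$.

So every term is at most $2/L\le\alpha$, and

$$\mathrm{FWER}(\mathrm{Env}^\alpha)\ge1-(1-1/L)^K\longrightarrow1 .$$

**The FDR under arbitrary dependence.** Fix $j\in[K]$. Consider the policy that rejects all $p_k\le j\alpha/K$ if there are at least $j$ of them, and otherwise rejects nothing. It is symmetric and monotone, and its FDR is at most $\mathbb E[V]/j\le\alpha$ under any dependence.

The union of these policies over $j$ is $\mathrm{BH}^\alpha$. When $\alpha\sum_{j\le K}1/j\le1$, there is a complete null law under which the Simes test rejects with probability $\alpha\sum_{j\le K}1/j$ (Hommel, 1983). Every policy containing $\mathrm{BH}^\alpha$ has at least this FDR. A factor of order $\log K$ is therefore unavoidable.
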